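# A counterexample to mesh independence for Newton's method in shape optimisation via approximate normal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sturm's shape Newton method, which restricts the domain shape Hessian to approximate normal functions, as the number $n$ of control points grows. We consider planar shape functions $\int_\Omega f\,dx$ near a nondegenerate minimiser. The radial kernel is fixed and has a singularity $|x|^{m-1}$ with $m\ge4$ even, and the gaps between the control points alternate between two different lengths.

For generic smooth perturbations of the minimiser, one Newton step destroys normality: as $n\to\infty$, the new basis functions approximate every vector field on the boundary. Under a mild condition on $f$, the coefficient vector of the second step then exceeds that of the first by a factor of at least $cn^{m-1}$.

Suppose in addition that the kernel has no further singularity along the boundary and that $f$ satisfies a convexity condition, which holds in Sturm's ellipse example. Then the $C^1$ norm of the second step tends to infinity for an open set of initial shapes that accumulates at the minimiser. Transporting the initial basis by composition restores quadratic convergence, uniformly in $n$.

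## Introduction

In shape optimisation one looks for a set $\Omega$ that minimises a shape function $J(\Omega)$. A Newton method for this task has to deal with tangential deformations, because they lie in the kernel of the shape Hessian at a stationary shape.

Sturm [11] does so by means of *approximate normal functions* $\mathsf k(x,\cdot)\nu(x)$. Here $\mathsf k$ is a reproducing kernel, $x$ is one of $n$ control points on the current boundary, and $\nu(x)$ is the normal there. Let $g_k$ be the $k$th Newton step and $a_k\in\mathbf R^n$ its coefficient vector. For fixed $n$, and under hypotheses that include $\|g_k\|_{C^1}<1$, Theorem 4.2 of [11] shows that the vectors $a_k$ contract. The contraction is superlinear if the limit is stationary.

This paper shows that such a result cannot hold uniformly in $n$, even for $C^\infty$ initial shapes and almost equidistant points. We take $J(\Omega)=\int_\Omega f\,dx$ in the plane and a fixed kernel of order $m$ in the sense of Assumption 1.1. The Wendland kernel used in [11] has $m=4$. The gaps between the control points alternate between two lengths, whose ratio may be any fixed number other than one. Near a nondegenerate minimiser we prove the following.

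1. For an open and dense set of directions of the initial perturbation, the approximate normal functions after the first step become dense in all $L^2$ vector fields as $n\to\infty$ (Theorem 3.4).
2. Unless the second derivatives of $f$ satisfy one exceptional identity along the whole optimal boundary, an open and dense set of directions gives
$$|a_1|\ge c\,n^{m-1}|a_0|,\qquad \|g_1\|_{C^1}\ge c\,\|g_0\|_{C^1}$$
for large $n$. The constant $c$ does not decrease as the initial shape approaches the minimiser (Theorem 4.2).
3. Under a convexity condition on $f$, and for kernels that are smooth off the diagonal along the boundary, $\|g_1\|_{C^1}\to\infty$ on an open set of initial shapes that accumulates at the minimiser (Theorem 4.3). This covers the ellipse example of [11] with Matérn kernels, and with Wendland kernels whose support radius exceeds the diameter of the ellipse.
4. If the initial basis is transported by composition, convergence is quadratic uniformly in $n$ (Theorem 5.1).

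The mechanism is as follows. With mean spacing $h$, the first step leaves a ripple of height $h^m$, which tilts the normals at the control points alternately by angles of order $\pm h^{m-1}$. In an alternating sum of the new basis functions the normal parts cancel, while the tilts add up to a tangential field.

The closest later work is by Paganini and Sturm [7]. They construct exactly normal kernel fields and prove, for a test problem, that the discrete Newton direction converges to the continuous one. Our first step converges as well; the obstruction appears only on the shape that the discrete method itself produces. Schulz [10] and Schmidt and Schulz [9] discuss quadratic convergence of shape Newton methods in Riemannian and linear frameworks. Other ways to suppress tangential motion are proposed in [2, 3, 5]. Mesh independence in a fixed Banach space is classical [1], and Theorem 5.1 rests on the familiar idea of a fixed parametrisation; cf. [4, 9]. We borrow Dirac trial functions from boundary element analysis [8], and the localisation argument of Nitsche and Schatz [6]. We know of no earlier result on the loss of normality or on the resulting lower bounds.

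#### Structure of the paper

In Section 1 we fix the setting and write the Newton equation on the boundary. Section 2 collects properties of kernel operators and nodal measures. In Section 3 we analyse the first step and prove the loss of normality. Section 4 contains the two lower bounds for the second step. Section 5 treats the transported basis.

## 1 Setting and algorithm

This section describes the data and the method. All integrals and normals are exact.

### 1.1 Shape function, kernel and control points

Let $f\in C^\infty(\mathbf R^2)$ and $J(\Omega)=\int_\Omega f\,dx$. Let $\Gamma_*$ be a smooth Jordan curve with outward normal $\nu$, such that
$$f=0\quad\text{and}\quad\omega:=\nabla f\cdot\nu>0\quad\text{on }\Gamma_*.$$
Thus $\Gamma_*$ bounds a nondegenerate local minimiser. Let $\gamma_*:\mathbb T=\mathbf R/|\Gamma_*|\mathbf Z\to\Gamma_*$ be a positively oriented arclength parametrisation.

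Put $R(x_1,x_2)=(x_2,-x_1)$. For an embedding $\gamma$ near $\gamma_*$ we define the tangent, normal, curvature and two functions by
$$\tau_\gamma=\frac{\gamma'}{|\gamma'|},\quad \nu_\gamma=R\tau_\gamma,\quad \nu_\gamma'=|\gamma'|\kappa_\gamma\tau_\gamma,\quad f_\gamma=f\circ\gamma,\quad \omega_\gamma=\nabla f(\gamma)\cdot\nu_\gamma+\kappa_\gamma f_\gamma .$$
The indices $\gamma_0,\gamma_1$ are shortened to $0,1$, and the index $\gamma_*$ is dropped. On $\Gamma_*$ we write $f_{\nu\nu}=\nabla^2f(\nu,\nu)$ and $f_{\tau\tau}=\nabla^2f(\tau,\tau)$. Differentiating $f\circ\gamma_*=0$ twice gives $f_{\tau\tau}=\omega\kappa$.

**Assumption 1.1.** The kernel is $\mathsf k(x,y)=\phi(|x-y|)$. There are an even integer $m\ge4$ and $\sigma\in(0,\infty]$ such that:

- (K1) $\phi(|\cdot|)$ is integrable on $\mathbf R^2$ and has a positive Fourier transform.
- (K2) $\phi\in C^{m-1}([0,\infty))$ is smooth on $[0,\sigma]\cap\mathbf R$ and vanishes on $(\sigma,\infty)$. Its first nonzero derivative of odd order at $0$ has order $m-1$.
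- (K3) No circle of radius $\sigma$ centred on $\Gamma_*$ is tangent to $\Gamma_*$.

The function $\phi(|\cdot|)$ is positive definite and of class $C^2$, so its derivatives up to order two are bounded.

**Example 1.2.** The Wendland function $(1-r/\sigma)_+^4(4r/\sigma+1)$ has $m=4$; see [12]. Condition (K3) holds for all small $\sigma$ and all $\sigma>\operatorname{diam}\Gamma_*$. The Matérn function $(1+r)e^{-r}$ and its dilates have $m=4$ and $\sigma=\infty$.

Fix $\vartheta\in(0,\frac12)$, which may be arbitrarily small. For even $n$ the *nodes* are
$$t_i=\big(i+(-1)^i\vartheta\big)h,\qquad h=|\Gamma_*|/n,\qquad i\in\mathbf Z/n\mathbf Z.$$

### 1.2 Newton's equation

Start from a curve $\gamma_0^n=\gamma_0$. Given $\gamma=\gamma_k^n$, bounding $\Omega_k$, set $\mathfrak v_k^i=\mathsf k(\gamma(t_i),\cdot)\nu_\gamma(t_i)$. The method of [11] determines $g_k=\sum_ia_k^i\mathfrak v_k^i$ from
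$$H^{\rm vol}_{\Omega_k,J}(g_k)(\mathfrak v_k^i)=-DJ(\Omega_k)(\mathfrak v_k^i)\quad\text{for all }i,$$
and sets $\gamma_{k+1}^n=(\mathrm{Id}+g_k)\circ\gamma_k^n$. Our statements on $a_1$ and $g_1$ concern every solution. If there is none, we set $|a_1|=\|g_1\|_{C^1}=\infty$.

We identify vector fields with their traces along $\gamma$. Then $DJ(Y)=\int Y\cdot R(f_\gamma\gamma')\,dt$. The domain Hessian is the derivative of this expression with respect to $\gamma$ at fixed $Y$. It is the symmetric form
$$H_\gamma(X,Y)=\int_{\mathbb T}Y\cdot R\,\mathcal L_\gamma X\,dt,\qquad \mathcal L_\gamma X=f_\gamma X'+(\nabla f(\gamma)\cdot X)\gamma'.$$
In components,
$$\mathcal L_\gamma(v\nu_\gamma+z\tau_\gamma)=f_\gamma\big(v'-|\gamma'|\kappa_\gamma z\big)\nu_\gamma+\big((f_\gamma z)'+|\gamma'|\omega_\gamma v\big)\tau_\gamma. \tag{1.1}$$

Put $\mathcal R_\gamma(G)=\mathcal L_\gamma G+f_\gamma\gamma'$, and let $V_k^n$ be the span of the traces of the $\mathfrak v_k^i$. The Newton equation for the trace $G\in V_k^n$ of $g_k$ reads
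$$\int_{\mathbb T}Y\cdot R\,\mathcal R_{\gamma_k^n}(G)\,dt=0\quad\text{for all }Y\in V_k^n. \tag{1.2}$$

### 1.3 Initial shapes and conventions

**Definition 1.3.** A *cone at* $u\in C^\infty(\mathbb T)$ is a set of initial curves
$$\gamma_0=\gamma_*+\epsilon\tilde u\nu,\qquad 0<\epsilon<\epsilon_0,\quad\tilde u\in\mathcal W,$$
where $\mathcal W$ is an open neighbourhood of $u$ in $C^\infty(\mathbb T)$.

A cone is an open set of smooth shapes with $\Gamma_*$ in its closure. By $\epsilon\to0$ we always mean $(\epsilon,\tilde u)\to(0,u)$. A family converges *smoothly* if, for every $r$, it eventually lies in $C^r$ and converges there.

The norm of $H^l=H^l(\mathbb T)$ is $\|\cdot\|_l$, and $\partial=d/dt$. An operator depending on $\gamma$ has *order* $k$ if, for each integer $l$, it is bounded from $H^l$ to $H^{l-k}$, uniformly for $\gamma$ in some $C^r$ neighbourhood of $\gamma_*$. The number $r$ and the neighbourhood may depend on $l$.

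Each proof uses only finitely many derivatives of the varying curves, and we shrink the cone accordingly. Constants $c,C>0$ do not depend on $n$ or on $\gamma_0$ in the cone, unless stated otherwise.

## 2 Kernel operators and nodal measures

We regard a combination of approximate normal functions as the potential of a measure supported on the nodes. The two lemmas of this section are proved in the appendix.

### 2.1 Kernel operators

Define
$$K_\gamma w(t)=\int_{\mathbb T}\mathsf k(\gamma(t),\gamma(s))w(s)\,ds,\qquad K_\gamma(w\nu_\gamma)=(A_\gamma w)\nu_\gamma+(B_\gamma w)\tau_\gamma .$$
Then $A_\gamma^*=A_\gamma$, $B_\gamma^*=-B_\gamma$ and $\tau_\gamma\cdot K_\gamma(w\tau_\gamma)=A_\gamma w$. Put $b_\gamma=2\phi^{(m-1)}(0)|\gamma'|^{m-1}$.

A *shift operator* is a finite sum $w\mapsto\sum_j\chi_j\,w\circ\psi_j$ with smooth weights $\chi_j$, where the $\psi_j$ are diffeomorphisms of $\mathbb T$ without fixed points.

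**Lemma 2.1.** For $\gamma$ near $\gamma_*$ the following hold.

(i) $\partial^mK_\gamma-b_\gamma$ and $\partial^mA_\gamma-b_\gamma$ have order $-1$, and $B_\gamma$ has order $-m-1$.

(ii) $K_\gamma,A_\gamma:H^l\to H^{l+m}$ are isomorphisms. They converge in norm as $\gamma\to\gamma_*$ smoothly.

(iii) $T:=BA^{-1}$ has order $-1$. Up to an operator of order $-1$, we have $\partial T=-m\kappa+P$ with a shift operator $P$.

(iv) Let $\sigma>\operatorname{diam}\Gamma_*$. Then $P=0$, and the integral kernel of $\partial^mK_\gamma-b_\gamma$ is smooth off the diagonal. Commuting $K_\gamma$, $A_\gamma$ or $B_\gamma$ with a smooth function lowers the order by one.

In particular the initial space is normal in a uniform sense:
$$\|X\cdot\tau_0\|_1\le C\|X\cdot\nu_0\|_0\quad\text{for all }X\in V_0^n\text{ and all }n. \tag{2.1}$$

Set $\mathcal A_\gamma w=\tau_\gamma\cdot K_\gamma\mathcal L_\gamma K_\gamma(w\nu_\gamma)$, so that $\langle\mathcal A_\gamma w,\tilde w\rangle=H_\gamma(K_\gamma(w\nu_\gamma),K_\gamma(\tilde w\nu_\gamma))$. By (1.1),
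$$\mathcal A_\gamma=A_\gamma|\gamma'|\omega_\gamma A_\gamma+A_\gamma\,\partial\, f_\gamma B_\gamma+B_\gamma f_\gamma\big(\partial A_\gamma-|\gamma'|\kappa_\gamma B_\gamma\big), \tag{2.2}$$
where all products are compositions of operators.

As $\gamma\to\gamma_*$ smoothly, $f_\gamma\to0$. Hence $\mathcal A_\gamma\to A\omega A$ in the norm of operators $H^l\to H^{l+2m}$. Near $\gamma_*$ the operator $\mathcal A_\gamma$ is therefore an isomorphism, and
$$\langle\mathcal A_\gamma w,w\rangle\ge c\|w\|_{-m}^2. \tag{2.3}$$

### 2.2 Nodal measures

Let $\mathcal M_n$ be the space of measures $\lambda=\sum_i\lambda_i\delta_{t_i}$. We use the dual norms
$$|\lambda|_h^2=h^{-1}\sum_i|\lambda_i|^2,\qquad [w]_h^2=h\sum_i|w(t_i)|^2,$$
also for vector-valued objects. The total variation of $\lambda$ is at most $C|\lambda|_h$.

**Lemma 2.2.** Let $l\in\{1,\dots,m\}$ and $\lambda\in\mathcal M_n$.

(i) $[w]_h\le C(\|w\|_0+h\|w\|_1)$.

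(ii) $|\lambda|_h\le Ch^{-l}\|\lambda\|_{-l}$ and $\|\lambda\|_{-l}\le Ch^{l-m}\|\lambda\|_{-m}$.

(iii) There is a linear map $\Pi_n:L^2\to\mathcal M_n$ with $|\Pi_nw|_h\le C\|w\|_0$ and $\|w-\Pi_nw\|_{-l}\le Ch^l\|w\|_0$.

(iv) If $w\in H^m$ vanishes at the nodes, then $\|w\|_{m-1}\le Ch\|w\|_m$.

## 3 The first Newton step

In this section we show that the first step is stable and converges. We then examine its effect on the basis.

### 3.1 Error estimates

Define the limiting first step by
$$\alpha=-\mathcal A_0^{-1}A_0(|\gamma_0'|f_0),\qquad G_0=K_0(\alpha\nu_0),\qquad\gamma_1=\gamma_0+G_0 .$$
Thus $\tau_0\cdot K_0\mathcal R_0(G_0)=0$. Since $f_0/\epsilon\to\omega u$, we have smoothly
$$\alpha/\epsilon\to-A^{-1}u,\qquad G_0/\epsilon\to-\big(u\nu+(Tu)\tau\big). \tag{3.1}$$

Let $\mathcal P_n:H^{-m}\to\mathcal M_n$ be the Galerkin projection for $\mathcal A_0$. It is uniformly bounded by (2.3). Hence $\|\mathcal P_nw-\Pi_nw\|_{-m}\le Ch^m\|w\|_0$, and Lemma 2.2 gives
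$$|\mathcal P_nw|_h\le C\|w\|_0,\qquad\|\mathcal P_nw-w\|_{-l}\le Ch^l\|w\|_0\quad(1\le l\le m). \tag{3.2}$$

For $k=0$, equation (1.2) has the unique solution given by $\sum_ia_0^i\delta_{t_i}=\mathcal P_n\alpha$. Put
$$\eta=\mathcal P_n\alpha-\alpha,\qquad E=\gamma_1^n-\gamma_1=K_0(\eta\nu_0).$$

**Lemma 3.1.** We have $|a_0|\le C\epsilon h^{1/2}$, $\|g_0\|_{C^1}\le C\epsilon$, and
$$\|\eta\|_{l-m}+\|E\|_l\le C\epsilon h^{m-l}\qquad(0\le l\le m-1). \tag{3.3}$$
If $\sigma>\operatorname{diam}\Gamma_*$, then for every smooth $\chi$, with $C$ independent of $\chi$,
$$\limsup_{n\to\infty}h^{1-m}[\chi E']_h\le C\|\chi\alpha\|_0. \tag{3.4}$$

*Proof.* The first assertions follow from (3.1), (3.2) and the boundedness of $\mathsf k$ and its gradient.

The function $\mathcal A_0\eta$ vanishes at the nodes. Lemma 2.2(iv) therefore yields
$$\|\eta\|_{-m-1}\le C\|\mathcal A_0\eta\|_{m-1}\le Ch\|\mathcal A_0\eta\|_m\le Ch^{m+1}.$$
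The measure $\lambda=\chi\mathcal P_n\alpha-\mathcal P_n(\chi\alpha)$ belongs to $\mathcal M_n$, and
$$\langle\mathcal A_0\lambda,\lambda\rangle=\langle\mathcal A_0(\chi\eta),\lambda\rangle=\langle[\mathcal A_0,\chi]\eta,\lambda\rangle .$$
By (2.2) and Lemma 2.1(iv), the commutator has order $-2m-1$. Thus $\|\lambda\|_{-m}\le C_\chi h^{m+1}$. Since $\chi\eta=\lambda+\mathcal P_n(\chi\alpha)-\chi\alpha$, we obtain
$$\|\chi\eta\|_{-l}\le Ch^l\|\chi\alpha\|_0+C_\chi h^{l+1}\qquad(1\le l\le m).$$
Finally, $\chi E'$ differs from $\partial K_0(\chi\eta\nu_0)$ by an operator of order $-m$ applied to $\eta$. Lemma 2.2(i) now gives (3.4). ∎

The curves $\gamma_1^n$ have limited regularity, so we compare $K^n:=K_{\gamma_1^n}$ with $K_1$ directly. At $(t,t_i)$ their kernels differ by at most $C(|E(t)|+|E(t_i)|)$. For the $t$-derivatives one adds $C|E'(t)|$. By (3.3), every vector-valued nodal measure $\mu$ satisfies
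$$\|(K^n-K_1)\mu\|_l\le C\epsilon h^{m-l}|\mu|_h,\qquad l=0,1. \tag{3.5}$$

### 3.2 The residual after one step

**Lemma 3.2.** Put $z=Tu$ and $X=u\nu+z\tau$. Then $f_1/\epsilon^2$ converges smoothly to
$$q=\tfrac12\nabla^2f(X,X)+\omega u(\kappa u+z')-T^*\big(\omega u(u'-\kappa z)\big).$$

*Proof.* Taylor's formula and (3.1) give
$$f_1\gamma_1'=\mathcal R_0(G_0)+\epsilon^2\big(\omega uX'+\tfrac12\nabla^2f(X,X)\tau+o(1)\big),$$
where $X'=(u'-\kappa z)\nu+(\kappa u+z')\tau$. Apply $\tau_0\cdot K_0$, which annihilates the first term on the right. The operator $w\mapsto\tau_0\cdot K_0(w\gamma_1')$ tends to the isomorphism $A$, and $A^{-1}B=-T^*$. ∎

We write $p=-q/\omega$. To find suitable directions $u$, we evaluate $q$ on oscillating functions. Let $U$ be smooth and $2\pi$-periodic with mean zero, and let $\overline{U^2}$ be the mean of $U^2$. Let $\xi\to\infty$ in $(2\pi/|\Gamma_*|)\mathbf N$.

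A family $w_\xi$ is called a *remainder* if $\|w_\xi\|_l\le C_l\xi^{l-1}$ for all $l\ge0$. The inequality $\|w\|_\infty^2\le C\|w\|_0\|w\|_1$ then gives $\|w_\xi\|_{C^l}=o(\xi^l)$. Set
$$\Theta=f_{\nu\nu}-(3m-2)f_{\tau\tau}.$$

**Lemma 3.3.** Let $\chi$ be smooth, $u=\chi\,U(\xi\,\cdot)$ and $w=\frac12(u^2-\overline{U^2}\chi^2)$. Up to a remainder,
$$q=\tfrac12\Theta u^2+\overline{U^2}\big(\tfrac m2f_{\tau\tau}\chi^2-T^*(\omega\chi\chi')\big)+\omega uPu+P^*(\omega w).$$

*Proof.* The oscillating factors of $u$ and $w$ have mean zero. Smooth multiples of $u$ and $w$ therefore have $H^l$ norm $O(\xi^l)$ for all $l\ge-1$, and operators of order $-1$ map them to remainders.

In particular $z$, $uz$ and $z^2$ are remainders, and $z'=-m\kappa u+Pu$ up to a remainder. Moreover $uu'=w'+\overline{U^2}\chi\chi'$ and $T^*\partial=-(\partial T)^*$. Thus $T^*(\omega w')=(m\kappa-P^*)(\omega w)$ up to a remainder. Insert these identities into Lemma 3.2 and use $\omega\kappa=f_{\tau\tau}$. ∎

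### 3.3 Loss of normality

Let $\mathcal U_0$ be the set of $u$ for which all zeros of $A^{-1}u$, if any, are simple. It is open and dense, since $A$ is an automorphism of $C^\infty(\mathbb T)$. Define
$$\mathcal Y=\big\{K_1(\chi_1R\gamma_1'+\chi_2b_0\alpha\tau_0):\ \chi_1,\chi_2\in C^\infty(\mathbb T)\big\}.$$
The next theorem should be compared with (2.1).

**Theorem 3.4.** Let Assumption 1.1 hold and let $u\in\mathcal U_0$. There is a cone at $u$ such that, for every $\gamma_0$ in it:

(i) for each $Y\in\mathcal Y$ there are $Y^n\in V_1^n$ with $\|Y^n-Y\|_0\le C_Yh$;

(ii) no nonzero vector field in $H^{-1}$ annihilates $\mathcal Y$.

Consequently $\operatorname{dist}_{L^2}(Y,V_1^n)\to0$ for every $Y\in L^2(\mathbb T,\mathbf R^2)$.

*Proof.* (i) Let $\mathcal B(x)$ be the Bernoulli polynomial of degree $m-1$, evaluated at the fractional part of $x/2$. This function is odd, $2$-periodic, of class $C^{m-3}$ and of mean zero. It vanishes exactly at the integers. Its derivative of order $m-1$ is a constant plus a multiple of $\sum_j\delta_{2j}$. Set
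$$W(x)=1-\frac{\mathcal B(x-\vartheta)-\mathcal B(x-1+\vartheta)}{\mathcal B(1-2\vartheta)},\qquad W_n(t)=W(t/h),\qquad\Lambda_n=-\partial^{m-1}W_n .$$
The denominator is nonzero because $0<\vartheta<\frac12$. Since $W(\vartheta)=W(1-\vartheta)=0$ and $W$ has mean one,
$$W_n(t_i)=0,\qquad\|W_n-1\|_{-1}\le Ch,\qquad\Lambda_n\in\mathcal M_n,\qquad|\Lambda_n|_h\le Ch^{1-m}.$$
Also $\langle\Lambda_n,w\rangle=\langle\partial^{m-1}w,W_n\rangle$ for $w\in H^{m-2}$.

Let $\zeta$ be a vector field with $\|\zeta\|_m\le1$. First,
$$\langle\Lambda_n,\zeta\cdot\gamma_1'\rangle=\int(W_n-1)\,\partial^{m-1}(\zeta\cdot\gamma_1')\,dt=O(h).$$
Next, the Leibniz rule, Lemma 2.1(i) and (3.3) show that
$$\|\partial^{m-1}(\zeta\cdot E')-b_0(\zeta\cdot\nu_0)\eta\|_0\le C\big(\|E\|_{m-1}+\|\eta\|_{-1}\big)\le Ch.$$
The atoms of $\eta$ lie at zeros of $W_n$, so only the part $-\alpha$ of $\eta$ contributes:
$$\langle\Lambda_n,\zeta\cdot E'\rangle=-\int W_nb_0\alpha\,\zeta\cdot\nu_0\,dt+O(h)=-\int b_0\alpha\,\zeta\cdot\nu_0\,dt+O(h).$$
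Adding the two identities and using $R\nu_0=-\tau_0$, we find
$$\|\Lambda_nR(\gamma_1^n)'-b_0\alpha\tau_0\|_{-m}\le Ch. \tag{3.6}$$
Thus measures that are exactly normal to $\gamma_1^n$ converge to a density tangential to $\gamma_0$.

Now put $\mu=(\Pi_n\chi_1+\chi_2\Lambda_n)R(\gamma_1^n)'$ and $Y^n=K^n\mu\in V_1^n$. Multiplication is bounded from $H^{-1}\times H^1$ to $H^{-1}$. Hence Lemma 2.2(iii), (3.3) and (3.6) give $\|K_1\mu-Y\|_0\le C_Yh$. Since $|\mu|_h\le C_Yh^{1-m}$, estimate (3.5) proves (i).

(ii) If $Z$ annihilates $\mathcal Y$, the continuous field $K_1Z$ satisfies $K_1Z\cdot\nu_1=0$ and $\alpha\,K_1Z\cdot\tau_0=0$. By (3.1), $\alpha$ has finitely many zeros, and $\nu_1,\tau_0$ are linearly independent at every point. Hence $K_1Z=0$ and $Z=0$. ∎

## 4 The second Newton step

By Theorem 3.4, the second Newton equation is in the limit tested with all vector fields. This forces a tangential motion, which the basis can produce only with very large coefficients.

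### 4.1 The limit equation

Write the trace of $g_1$ as $G^n=K^n\mu^n$ with $\mu^n=\sum_ia_1^i\nu_{\gamma_1^n}(t_i)\delta_{t_i}$. Put
$$M_n=h^{m-1}|\mu^n|_h=h^{m-3/2}|a_1|.$$
By (3.5) and Lemma 2.2(ii), for small $\epsilon$,
$$C\|g_1\|_{C^1}\ge\|G^n\|_1\ge c\|\mu^n\|_{1-m}-C\epsilon M_n\ge cM_n. \tag{4.1}$$

**Lemma 4.1.** Let $\gamma_0$ be as in Theorem 3.4, and suppose that $M_n\le M<\infty$ along a subsequence. Then a further subsequence of $G^n$ converges weakly in $L^2$ to a field $G=K_1(\lambda\nu_1+\rho\tau_1)$ with $\lambda\in H^{-m}$ and
$$\mathcal R_1(G)=0,\qquad\|\rho\|_{-1}\le C\epsilon M .$$
If $\sigma>\operatorname{diam}\Gamma_*$, then also
$$|\langle\rho,\chi\rangle|\le CM\|\chi\alpha\|_0\quad\text{for all smooth }\chi. \tag{4.2}$$

*Proof.* Decompose $\mu^n=\lambda^n\nu_1+\rho^n\tau_1$ with $\lambda^n,\rho^n\in\mathcal M_n$. From $\mu^n\cdot(\gamma_1'+E')=0$ we get $|\gamma_1'|\rho^n=-\mu^n\cdot E'$. Hence
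$$|\langle\rho^n,\chi\rangle|\le CMh^{1-m}[\chi E']_h\le C\epsilon M\|\chi\|_\infty. \tag{4.3}$$
In the rest of this proof, constants may depend on $M$.

Write $G^n=X^n+Z^n$ with $X^n=K_1(\lambda^n\nu_1)$. By (3.5) and (4.3), $\|Z^n\|_1\le C$. With $x_n=\|\lambda^n\|_{-m}$ we have $\|G^n\|_0\le C(1+x_n)$ and $\|G^n\|_1\le C(1+x_n/h)$. Since $\|E\|_{C^1}\le Ch^2$,
$$\|\mathcal R_{\gamma_1^n}(G^n)-\mathcal R_1(G^n)\|_0\le Ch(1+x_n). \tag{4.4}$$

Test (1.2) with $G^n$. By symmetry,
$$H_{\gamma_1}(G^n,G^n)=H_{\gamma_1}(X^n,X^n)+H_{\gamma_1}(Z^n,2X^n+Z^n),$$
and the last term is bounded by $C\|Z^n\|_1\|2X^n+Z^n\|_0$. So (2.3) and (4.4) imply
$$cx_n^2\le C(1+x_n)+Ch(1+x_n)^2.$$
Thus $x_n$ is bounded.

Along a subsequence, $\lambda^n\rightharpoonup\lambda$ in $H^{-m}$ and $\rho^n\rightharpoonup\rho$ in $H^{-1}$. By (3.5), $G^n\rightharpoonup G$ in $L^2$. The bounds on $\rho$ follow from (4.3) and (3.4).

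Finite measures embed in $H^{-3/4}$, so $\|\lambda^n\|_{-3/4}\le Ch^{1-m}$. Interpolation with $x_n\le C$ gives
$$\|\lambda^n\|_{1-m}\le Ch^{-(m-1)/(m-3/4)}=o(h^{-1}).$$
Hence $\|\mathcal R_{\gamma_1^n}(G^n)\|_0=o(h^{-1})$.

Now test (1.2) with the fields $Y^n$ of Theorem 3.4(i). Replacing $Y^n$ by $Y$ causes an error $o(1)$. By (4.4) and weak convergence, $R\,\mathcal R_1(G)\in H^{-1}$ annihilates $\mathcal Y$. It vanishes by Theorem 3.4(ii). ∎

### 4.2 A lower bound for the contraction factor

**Theorem 4.2.** Let Assumption 1.1 hold, and suppose that $f_{\nu\nu}\ne(3m-2)f_{\tau\tau}$ at some point of $\Gamma_*$. Then there is an open and dense set $\mathcal U\subset C^\infty(\mathbb T)$ with the following property. For each $u\in\mathcal U$ there are $c>0$ and a cone at $u$ such that, for every $\gamma_0$ in the cone and all even $n\ge n_0(\gamma_0)$,
$$|a_1|\ge c\,n^{m-1}|a_0|\qquad\text{and}\qquad\|g_1\|_{C^1}\ge c\,\|g_0\|_{C^1}.$$

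*Proof.* Let $\mathcal U$ consist of those $u\in\mathcal U_0$ for which
$$q\,(p'-\kappa Tp)\not\equiv0. \tag{4.5}$$
The left side is a continuous polynomial map of $u$. Therefore $\mathcal U$ is open and dense as soon as (4.5) holds for one smooth $u$.

Choose an arc $I$ on which $\Theta\ne0$, so short that it is disjoint from its images under the diffeomorphisms occurring in $P$. Apply Lemma 3.3 with $U=\cos$ and $\chi\ne0$ supported in $I$. The terms containing $P$ and $P^*$ vanish on $I$. Hence $\sup_I|p'|\to\infty$ as $\xi\to\infty$, whereas $\|Tp\|_\infty\le C\|p\|_0\le C$. For large $\xi$ there is thus an interval on which $p'\ne0$ and $p'\ne\kappa Tp$. This gives (4.5).

Now fix $u\in\mathcal U$. We claim that
$$\liminf_{n\to\infty}M_n\ge c\epsilon \tag{4.6}$$
on some cone. Otherwise there is a sequence $\epsilon\to0$ along which Lemma 4.1 applies with $M=o(\epsilon)$. Then $\|\rho\|_{-1}=o(\epsilon^2)$. Applying $\tau_1\cdot K_1$ to $\mathcal R_1(G)=0$ gives
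$$\mathcal A_1\lambda=-A_1(|\gamma_1'|f_1)+o(\epsilon^2)\quad\text{in }H^m .$$
By Lemma 3.2, $\lambda/\epsilon^2\to A^{-1}p$ in $H^{-m}$. Hence $G/\epsilon^2\to p\nu+(Tp)\tau$ in $L^2$.

The normal component of $\mathcal R_1(G)=0$ is $f_1\,\nu_1\cdot G'=0$. Dividing by $\epsilon^4$ and passing to the limit in distributions gives $q(p'-\kappa Tp)=0$. This contradicts (4.5), so (4.6) holds.

For large $n$ we now have $|a_1|\ge c\epsilon h^{3/2-m}$, and $\|g_1\|_{C^1}\ge c\epsilon$ by (4.1). Comparison with Lemma 3.1 finishes the proof. ∎

The exponent $m-1$ is the largest one compatible with a bounded second step. Indeed, $|a_0|\ge ch^{1/2}\|\mathcal P_n\alpha\|_{-1}\ge c\epsilon h^{1/2}$ for large $n$. So (4.1) gives $|a_1|/|a_0|\le Cn^{m-1}\|g_1\|_{C^1}/\epsilon$.

### 4.3 Blow-up of the second step

According to (4.2), bounded steps cannot produce a tangential density at a zero of $\alpha$. We now construct initial shapes for which the limit equation requires one there.

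**Theorem 4.3.** Let Assumption 1.1 hold with $\sigma>\operatorname{diam}\Gamma_*$, where $\sigma=\infty$ is allowed. Suppose that
$$\kappa>0\quad\text{and}\quad f_{\nu\nu}<\big(\tfrac{5m}2-2\big)f_{\tau\tau}\quad\text{on }\Gamma_*. \tag{4.7}$$
Then there is a cone such that every $\gamma_0$ in it satisfies
$$\sup_n\|g_0\|_{C^1}\le C\epsilon\qquad\text{and}\qquad\lim_{n\to\infty}\|g_1\|_{C^1}=\infty .$$

*Proof.* The bound on $g_0$ is part of Lemma 3.1.

*Step 1: choice of the direction.* For given $u$ set
$$G_*=p\nu+\kappa^{-1}p'\tau,\qquad D=\tau\cdot K^{-1}G_* .$$
We construct $u\in\mathcal U_0$ and $t_*\in\mathbb T$ such that $q$ changes sign and has only simple zeros, and
$$A^{-1}u(t_*)=0,\qquad q(t_*)\ne0,\qquad D(t_*)\ne0. \tag{4.8}$$

Take $u=U(\xi\,\cdot)$ with $U(x)=\cos x+\varrho\cos2x$. By Lemma 2.1, both $A^{-1}$ and $K^{-1}$ equal $b^{-1}\partial^m$ up to order $m-1$. Together with Lemma 3.3 this gives, up to remainders,
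$$q(t)=Q(t,\xi t),\qquad Q(t,x):=\tfrac12\Theta(t)U(x)^2+\tfrac m2f_{\tau\tau}(t)\overline{U^2},$$
$$\xi^{-m}A^{-1}u=b^{-1}U^{(m)}(\xi\,\cdot),\qquad\xi^{-m-1}D=-\frac{\Theta}{2b\kappa\omega}(U^2)^{(m+1)}(\xi\,\cdot).$$

For $\varrho=0$ we have $Q=\frac12\Theta\cos^2x+\frac m4f_{\tau\tau}$. By (4.7), $\Theta<0$, and $Q$ is positive where $\cos x=0$ and negative where $\sin x=0$. Thus $Q$ changes sign in $x$ and has no common zero with $\partial_xQ$. Both properties persist for small $\varrho$.

For small $\varrho$ the zeros of $U^{(m)}$ are simple. One of them, $x_\varrho$, is near $\pi/2$ and satisfies $\cos x_\varrho=2^m\varrho+O(\varrho^2)$. In particular $Q(\cdot,x_\varrho)>0$. From
$$U^2=\tfrac12+\tfrac12\cos2x+\varrho(\cos x+\cos3x)+O(\varrho^2)$$
we obtain
$$(U^2)^{(m+1)}(x_\varrho)=\pm\big(2^{2m+1}+1-3^{m+1}\big)\varrho+O(\varrho^2).$$
The bracket is positive. Fix a small $\varrho>0$ and then a large $\xi$. All the required properties then hold, with $\xi t_*$ close to $x_\varrho$.

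*Step 2: solutions of the limit equation.* Consider any sequence $\epsilon\to0$ and any fields $G\in H^1$ with $\mathcal R_1(G)=0$. We assume no bound on $G$. We claim that
$$G/\epsilon^2\to G_*\quad\text{in }H^{-1}(\mathbb T)\text{, and in }C^{m+1}\text{ near }t_*. \tag{4.9}$$

By Lemma 3.2, $f_1$ changes sign and has only simple zeros. Write $G=v\nu_1+z\tau_1$, let $s$ be the arclength of $\gamma_1$, and put $\beta=f_1/\kappa_1$. By (1.1), $v_s=\kappa_1z$ almost everywhere. Hence $v\in C^1$, and
$$\omega_1v+(\beta v_s)_s=-f_1 .$$

Let $\mathcal Dy=\omega_1^{-1}(\beta y_s)_s$ and $N=m+3$, and define
$$\hat v=\sum_{j=0}^{N-1}(-\mathcal D)^j(-f_1/\omega_1).$$
Then $\hat v/\epsilon^2\to p$ smoothly. The difference $y=v-\hat v$ solves
$$\omega_1y+(\beta y_s)_s=r, \tag{4.10}$$
where $r=O(\epsilon^{2N+2})$ in every fixed $C^l$ norm.

On a maximal arc where $\beta<0$, multiply (4.10) by $y^{2k-1}$ and integrate. The boundary terms vanish and the term containing $\beta$ is nonnegative. Hence $\|y\|_{L^{2k}}\le\|r\|_{L^{2k}}/\min\omega_1$ on this arc. Letting $k\to\infty$ gives $|y|\le C\|r\|_\infty$ there, and so at every zero of $\beta$.

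On a maximal arc where $\beta>0$, the energy $e=\omega_1y^2+\beta y_s^2$ satisfies
$$e_s=(\omega_1)_sy^2+2ry_s-\beta_sy_s^2 .$$
Since $\beta/\epsilon^2\to q/\kappa$ and the zeros of $q$ are simple, we have $\int\beta^{-1/2}\,ds\le C/\epsilon$. For the same reason, $\beta_s\ge-C\beta$ on the first half of the arc. On that half,
$$e_s\le Ce+2|r|\beta^{-1/2}\sqrt e .$$
At the initial endpoint $e=\omega_1y^2\le C\|r\|_\infty^2$. Gronwall's inequality therefore yields $\sqrt e\le C\|r\|_\infty/\epsilon$. The second half is treated in the same way from the other endpoint.

Altogether $\|y\|_\infty\le C\epsilon^{2N+1}$. Integrating (4.10) from a zero of $\beta$ gives the same bound for $\beta y_s$. Near $t_*$ we have $|\beta|\ge c\epsilon^2$, so repeated differentiation of (4.10) gives there
$$\|y\|_{C^{m+2}}\le C\epsilon^{2N+1-2(m+2)}=C\epsilon^3 .$$
Since $z=v_s/\kappa_1$, this proves (4.9).

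*Step 3: the tangential density.* By (4.9), the field $w=K_1^{-1}(G/\epsilon^2-G_*)$ tends to zero in $H^{-m-1}$. It satisfies
$$b_1w=\partial^m(G/\epsilon^2-G_*)-Sw,$$
where $S$ has order $-1$ and a kernel that is smooth off the diagonal. Consequently, if $w\to0$ in $H^l$ near $t_*$ with $l\le0$, then $w\to0$ in $H^{l+1}$ on a smaller neighbourhood. After finitely many steps, $w\to0$ in $H^1$ near $t_*$.

Thus $\rho=\tau_1\cdot K_1^{-1}G$ is continuous near $t_*$, and $\rho/\epsilon^2\to D$ uniformly there. By (3.1) and (4.8), $\alpha$ has a zero $t_\epsilon\to t_*$. Since the sequence in Step 2 was arbitrary, there is a cone on which every $H^1$ solution of $\mathcal R_1(G)=0$ has a density $\rho$ that is continuous near $t_\epsilon$ and satisfies
$$\rho(t_\epsilon)\ne0. \tag{4.11}$$

*Step 4: conclusion.* Fix $\gamma_0$ in this cone, and suppose that $\|g_1\|_{C^1}$ is bounded along a subsequence. By (4.1), Lemma 4.1 applies and its limit $G$ lies in $H^1$.

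In (4.2) take a nonnegative bump function $\chi$ of integral one and width $\delta$, centred at $t_\epsilon$. As $\delta\to0$, the left side tends to $|\rho(t_\epsilon)|$. The right side is $O(\delta^{1/2})$, because $\alpha(t_\epsilon)=0$. This contradicts (4.11). ∎

**Example 4.4.** The ellipse example of [11] has $f=2x_1^2+x_2^2-1$. The eigenvalues of $\nabla^2f$ are $2$ and $4$, so $f_{\nu\nu}\le2f_{\tau\tau}$. The conditions on $f$ in both theorems therefore hold for every $m\ge4$.

With the Wendland kernel of Example 1.2 and any $\sigma$ satisfying (K3), Theorem 4.2 gives $|a_1|\ge cn^3|a_0|$. Theorem 4.3 applies to this kernel when $\sigma>2$, and to the Matérn kernel of any width.

## 5 Transport by composition

This section shows that the failure comes from rebuilding the basis on each new shape. Put $F_0=\mathrm{Id}$ and $F_{k+1}=(\mathrm{Id}+g_k)\circ F_k$. Replace $\mathfrak v_k^i$ by $\mathfrak v_0^i\circ F_k^{-1}$. The Hessian, the nodes and the first step remain the same.

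**Theorem 5.1.** Let Assumption 1.1 hold. For every $u\in C^\infty(\mathbb T)$ there is a cone at $u$ on which the modified method is well defined and satisfies
$$\|g_k\|_{C^1}\le(C\epsilon)^{2^k}\quad\text{for all }k\ge0\text{ and all even }n.$$

*Proof.* For $\lambda\in H^{-1}$ put $\gamma=\gamma_0+K_0(\lambda\nu_0)$ and
$$\Psi(\lambda)=\tau_0\cdot K_0(f_\gamma\gamma')=A_0(f_\gamma\,\gamma'\cdot\tau_0)+B_0(f_\gamma\,\gamma'\cdot\nu_0).$$
By Lemma 2.1, $\gamma$ and $\gamma'\cdot\tau_0$ lie in $H^{m-1}$, and $\gamma'\cdot\nu_0$ lies in $H^{m-2}$. These spaces are algebras. Hence $\Psi:H^{-1}\to H^{2m-1}$ is smooth, with uniformly bounded second derivative on the unit ball. Moreover $\Psi(0)=O(\epsilon)$ and $\Psi'(0)=\mathcal A_0$.

The projections $\mathcal P_n$ are uniformly bounded on $H^{-1}$. To see this, split $w=w_<+w_>$ at frequency $1/h$. Then $\|w_<\|_0\le Ch^{-1}\|w\|_{-1}$ and $\|w_>\|_{-m}\le Ch^{m-1}\|w\|_{-1}$. Apply (3.2) to $w_<$ and Lemma 2.2(ii) to $\mathcal P_nw_>$.

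In the modified method $V_k^n=V_0^n$ for all $k$. So (1.2) is the ordinary Newton method for the map $\mathcal P_n\mathcal A_0^{-1}\Psi$ on $(\mathcal M_n,\|\cdot\|_{-1})$, started at $\lambda_0=0$. At $0$ this map has value $O(\epsilon)$ and its derivative is the identity. Its second derivative is bounded uniformly in $n$.

The increments $d_k=\|\lambda_{k+1}-\lambda_k\|_{-1}$ therefore satisfy $d_0\le C\epsilon$ and $d_{k+1}\le Cd_k^2$, as long as the iterates stay in a fixed small ball. For small $\epsilon$ they do so by induction.

Finally, $F_k(x)-x=\langle\lambda_k,\mathsf k(\gamma_0(\cdot),x)\nu_0\rangle$, and $\mathsf k$ has bounded derivatives up to order two. Thus $\|F_k-\mathrm{Id}\|_{C^1}\le C\epsilon$, and $g_k=(F_{k+1}-F_k)\circ F_k^{-1}$ has $C^1$ norm at most $Cd_k$. ∎

### Conclusion

For the kernels and alternating nodes considered here, approximate normal functions are uniformly normal on a smooth shape near the minimiser. They generically lose this property on the shape produced by one Newton step. This does not contradict the theorem of [11] for fixed $n$. It shows that its contraction estimate cannot be made uniform in $n$. It also shows that its hypothesis $\|g_k\|_{C^1}<1$ can fail for all large $n$, arbitrarily close to the minimiser.

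We have not treated exactly equidistant nodes, for which the function $W$ is undefined, or kernel widths that shrink with $n$. For Wendland kernels of small support we have proved the lower bound of Theorem 4.2, but not the blow-up of Theorem 4.3. Both results concern the second step and make no claim about later iterates.

## Appendix

*Proof of Lemma 2.1.* By (K3) and the implicit function theorem, the set $\{|\gamma(t)-\gamma(s)|=\sigma\}$ consists of finitely many disjoint graphs $s=\psi_j(t)$. The $\psi_j$ are diffeomorphisms without fixed points. There are none if $\sigma>\operatorname{diam}\Gamma_*$. These graphs and the diagonal cut $\mathbb T^2$ into strips.

Call an integral operator $S$ *piecewise smooth* if its kernel is smooth up to the boundary in every strip. Then $\partial S$ is the sum of a multiplication operator, a shift operator and a piecewise smooth operator. By induction, $S:H^l\to H^{l+1}$ is bounded for $l\ge0$. The adjoint is of the same type, so $S$ has order $-1$.

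(i) Near the diagonal, $|\gamma(t)-\gamma(s)|$ equals $|t-s|$ times a smooth function with diagonal value $|\gamma'|$. By (K2), the $t$-derivatives of the kernel of $K_\gamma$ are continuous up to order $m-2$. The derivative of order $m-1$ jumps only on the diagonal, by $b_\gamma$. Hence $\partial^mK_\gamma-b_\gamma$ is piecewise smooth. The same holds for $A_\gamma$, whose kernel has the additional factor $\nu_\gamma(t)\cdot\nu_\gamma(s)$.

For $B_\gamma$ the additional factor is $\tau_\gamma(t)\cdot\nu_\gamma(s)$. It vanishes on the diagonal and has $t$-derivative $-|\gamma'|\kappa_\gamma$ there. The first jumps thus occur at order $m$, and
$$\partial^{m+1}B_\gamma=-mb_\gamma|\gamma'|\kappa_\gamma+\tilde P+S. \tag{A.1}$$
Here $S$ is piecewise smooth, and the shift operator $\tilde P$ comes from the graphs.

(ii) The operator $\partial^m+(-1)^{m/2}$ is an isomorphism of order $m$. By (i), $K$ and $A$ are therefore Fredholm of index zero, and their null spaces consist of smooth functions. By (K1), $\langle Kw,w\rangle>0$ and $\langle Aw,w\rangle=\langle K(w\nu),w\nu\rangle>0$ for $w\ne0$. So both are isomorphisms.

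As $\gamma\to\gamma_*$, the kernels of $K_\gamma$ and $\partial^mK_\gamma-b_\gamma$ converge in $L^2(\mathbb T^2)$. These operators thus converge in norm on $L^2$. By interpolation with the uniform bounds, they converge in norm on every $H^l$. This proves the convergence of $K_\gamma$ and $A_\gamma$, and their invertibility near $\gamma_*$.

(iii) Up to order $m-1$ we have $A^{-1}=b^{-1}\partial^m$. By the chain rule there is a shift operator $P$ with $\tilde Pb^{-1}\partial^m=\partial^mP$ up to order $m-1$. By (A.1), $\partial^m(\partial T+m\kappa-P)$ has order $m-1$, which gives the claim.

(iv) There are no graphs in this case, so $\tilde P=P=0$. Each of $\partial^mK_\gamma$, $\partial^mA_\gamma$ and $\partial^{m+1}B_\gamma$ is then a multiplication operator up to order $-1$. The statement on commutators follows from the Leibniz rule. ∎

*Proof of Lemma 2.2.* Part (i) is the scaled Sobolev inequality on the intervals between the nodes.

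For (ii), test $\lambda$ with $w=h^{-1}\sum_i\lambda_i\chi((\cdot-t_i)/h)$, where $\chi(0)=1$ and the summands have disjoint supports. Then $\langle\lambda,w\rangle=|\lambda|_h^2$ and $\|w\|_l\le Ch^{-l}|\lambda|_h$. This gives the first inequality. For the second, split $w\in H^l$ at frequency $1/h$ and use (i):
$$|\langle\lambda,w\rangle|\le\|\lambda\|_{-m}\|w_<\|_m+|\lambda|_h[w_>]_h\le Ch^{l-m}\|\lambda\|_{-m}\|w\|_l .$$

On $[t_i,t_{i+1}]$, let $I_nw$ be the polynomial of degree at most $m-1$ that interpolates $w$ at $t_i,\dots,t_{i+m-1}$. Scaling and Taylor's formula give $\|I_nw\|_0\le C[w]_h$ and $\|w-I_nw\|_0\le Ch^l\|w\|_l$. The adjoint $\Pi_n=I_n^*$ satisfies (iii).

If $w$ vanishes at the nodes, then $I_nw=0$ and so $\|w\|_0\le Ch^m\|w\|_m$. Interpolation between $L^2$ and $H^m$ gives (iv). ∎
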